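# Safe Stabilization with $m$ Independent Unconstrained Inputs Needs Nonsmoothness Only in Codimension $m$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much nonsmoothness safe stabilization requires. We consider locally Lipschitz control-affine systems with $n$ states, $m$ unconstrained inputs and an input matrix of rank $m$. The unsafe set is any closed set that misses the origin. Under local asymptotic controllability, which is necessary, we construct a Lipschitz control Lyapunov barrier function and a memoryless feedback on the whole set of states that can be steered safely to the origin. On this set, away from the origin, both are smooth outside a locally finite union of flat pieces of dimension at most $n-m$. Closed-loop Carathéodory solutions exist, and all of them are safe and satisfy a $\mathcal{KL}$ estimate. Earlier general constructions allow singular sets of dimension $n-1$. A linear system with one unsafe ball shows that $n-m$ cannot be lowered for any $1\le m\le n$ with $n\ge2$.

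## I. Introduction

The controller of a vehicle or a robot must bring the state to an equilibrium and keep it out of an unsafe set on the way. This task is called *safe stabilization*. When an obstacle can be passed on several sides, a static feedback has to choose among them, and some discontinuity is unavoidable.

Control Lyapunov functions (CLFs) [1] certify stabilizability, and control barrier functions [2] certify safety. The two were merged into one smooth function in [3], and conditions for such a merger are given in [4]–[6]. No smooth certificate exists on a region that surrounds a bounded obstacle [4], [7].

Nonsmooth certificates were proposed for this reason in [8]. Lan, van Henten, Groot Koerkamp and Sun [9] introduced the nonsmooth control Lyapunov barrier function (NCLBF) for finitely many disjoint unsafe balls. Their main theorems [9, Theorems III.2 and IV.2] assume a Lyapunov condition on $\|x\|^2$ and a barrier condition for each ball. They concern initial states outside buffers around the balls. The NCLBF is nonsmooth on one hypersphere per ball, and the controller switches there using a past state. Meng and Liu [10] obtained a continuous certificate on the largest possible domain, under a compatibility assumption.

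In the general theory, asymptotic controllability yields sampled feedbacks [11], patchy feedbacks with Carathéodory solutions [12], and hybrid feedbacks [13]. State-constrained versions appear in [14], [15]. The closest results are those of Rifford. He used semiconcave CLFs to obtain feedbacks that are continuous outside a closed null set [16], and constructed CLFs with stratified singular sets for driftless systems [17]. Patch boundaries and singular sets of semiconcave functions can have dimension $n-1$, however many inputs there are. We know of no earlier general bound below $n-1$.

For systems with $m$ independent unconstrained inputs, this paper contributes the following.

- Under local asymptotic controllability, we construct an NCLBF on the largest possible domain whose nonsmooth set there has dimension at most $n-m$ (Theorem III.1). The closed unsafe set may have any shape, and no buffer, given CLF, barrier condition or compatibility is needed.
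- We construct a memoryless feedback that is smooth outside the same set and the origin, and that achieves safe stabilization in the Carathéodory sense (Theorem III.2). This improves the bound $n-1$ whenever $m\ge2$.
- We prove that $n-m$ is optimal in the worst case, for both the function and the feedback (Theorem IV.1).

The proof starts from tubes around open-loop trajectories, an idea from [12]. It passes to a piecewise affine function, as was done for practical CLFs in [18]. The key step puts the slopes of this function in general position relative to the inputs, in the spirit of Thurston's jiggling lemma [19]. Standard smoothing [20] and viability theory [21] complete the argument.

Section II states the problem, Section III gives the construction, Section IV proves optimality, Section V contains examples, and Section VI concludes.

*Notations:* Smooth means $C^\infty$. The Euclidean norm is $\|\cdot\|$, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones. The lower Dini derivative of a locally Lipschitz function is $DV(x;v)=\liminf_{t\downarrow0}(V(x+tv)-V(x))/t$.

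## II. Problem description and preliminaries

Consider the system
$$\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
As in [9], we assume throughout that $f$ and $g$ are locally Lipschitz, $f(0)=0$, and $g(x)$ has rank $m\ge1$ everywhere. The unsafe set $\mathcal O$ is closed, and $0\notin\mathcal O$. It may include the complement of an open operating region.

A *safe motion* is a trajectory $x:[0,T)\to\mathbb R^n\setminus\mathcal O$, with $0<T\le\infty$, that tends to $0$ as $t\to T$. Its input must be measurable and bounded on compact subintervals. Let $\mathcal D$ be the set of initial states of safe motions, and put $\mathcal M=\mathcal D\setminus\{0\}$.

**Assumption II.1** (local asymptotic controllability). For each $\epsilon>0$, every point of some neighbourhood of the origin has a safe motion in $\{\|x\|<\epsilon\}$.

For an open set $\mathcal S\ni0$, put
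$$\omega_{\mathcal S}(x)=\|x\|\big(1+1/\operatorname{dist}(x,\mathbb R^n\setminus\mathcal S)\big),$$
with $1/\infty=0$. The sublevel sets of $\omega_{\mathcal S}$ are compact subsets of $\mathcal S$.

A *feedback* on $\mathcal S$ is a Borel map $\kappa:\mathcal S\to\mathbb R^m$ that vanishes at $0$ and is locally bounded on $\mathcal S\setminus\{0\}$. A *solution* is a continuous curve in $\mathcal S$ that is a Carathéodory solution on the set of times where $x(t)\ne0$. That is, on this set it is locally absolutely continuous and satisfies $\dot x=F(x,\kappa(x))$ almost everywhere.

**Definition II.1.** A feedback *safely stabilizes* (1) on an open set $\mathcal S\subset\mathbb R^n\setminus\mathcal O$ containing $0$ if a solution starts at every point of $\mathcal S$, every solution extends to $[0,\infty)$, and there is $\beta\in\mathcal{KL}$ such that all solutions satisfy
$$\omega_{\mathcal S}(x(t))\le\beta(\omega_{\mathcal S}(x(0)),t),\qquad t\ge0. \tag{2}$$

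For initial states at distance at least $d$ from $\partial\mathcal S$, (2) gives $\|x(t)\|\le\beta((1+1/d)\|x(0)\|,t)$, which is the form used in [9]. Up to its first arrival at the origin, a solution satisfying (2) is a safe motion. Hence safe stabilization on $\mathcal S$ forces Assumption II.1 and $\mathcal S\subset\mathcal D$.

**Definition II.2.** A Lipschitz function $V:\mathbb R^n\to[0,1]$ is an *NCLBF* with domain $\mathcal D_V=\{V<1\}$ if:

1. $V=1$ on $\mathcal O$.
2. $V$ vanishes exactly at $0$, and $\{V\le c\}$ is compact for each $c<1$.
3. There are a feedback $\kappa$ on $\mathcal D_V$ and a continuous $\rho:\mathcal D_V\setminus\{0\}\to(0,\infty)$ with
$$DV(x;F(x,\kappa(x)))\le-\rho(x),\qquad x\in\mathcal D_V\setminus\{0\}. \tag{3}$$

In [9], decrease is required for every element of the generalized gradient. This agrees with (3) where $V$ is smooth, but it is too strong at the remaining points. Indeed, [9] takes $V=\max(L,B)$ with $L=\|x\|^2$, $B=\eta_2-\eta_1\|x-x_c\|^2$ and $B(x_c)>L(x_c)$. Then $L=B$ at a point $\lambda x_c$ with $\lambda>1$. The two gradients there, $2\lambda x_c$ and $-2\eta_1(\lambda-1)x_c$, have opposite directions, so no input meets that requirement. See [22] for the general obstruction.

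**Lemma II.1.** Let $V$ and $\kappa$ be as in Definition II.2. If a local solution starts at each point of $\mathcal D_V\setminus\{0\}$, then $\kappa$ safely stabilizes (1) on $\mathcal D_V$.

*Proof.* Since $V$ is Lipschitz, any solution satisfies $\frac{d}{dt}V(x(t))=DV(x;\dot x)\le-\rho(x)$ at almost every time with $x(t)\ne0$. In particular, no solution leaves the origin.

By compactness of the sets $\{c\le V\le c'\}$ for $0<c\le c'<1$, there is a continuous $\alpha:(0,1)\to(0,\infty)$ with $\alpha(V)\le\rho$ and $\alpha(s)\le s(1-s)$. Put
$$Q(x)=\exp\int_{1/2}^{V(x)}\frac{ds}{\alpha(s)},\qquad Q(0)=0.$$
Then $Q(x(t))\le e^{-t}Q(x(0))$. Both $Q$ and $\omega_{\mathcal D_V}$ are continuous and positive definite on $\mathcal D_V$, with compact sublevel sets. Each is therefore bounded by a $\mathcal K_\infty$ function of the other, which gives (2).

A solution on a bounded interval either tends to $0$ or stays in a compact subset of $\mathcal D_V\setminus\{0\}$, where its speed is bounded. In both cases it has a limit and can be continued. ∎

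We also use the following *selection principle*, which follows from a partition of unity. If $\Omega\subset\mathbb R^n$ is open, then an open subset of $\Omega\times\mathbb R^m$ with nonempty convex sections contains the graph of a smooth map on $\Omega$.

## III. NCLBF-based control for a closed unsafe set

### A. Construction of the NCLBF

We first turn safe motions into smooth local certificates. Write $\omega=\omega_{\mathcal D}$.

**Lemma III.1.** Under Assumption II.1, $\mathcal D$ is open. Moreover, there are countably many inputs $u_a\in\mathbb R^m$ and smooth functions $E_a\ge0$, whose supports are compact and locally finite in $\mathcal M$, with the following properties. The function $E=\max_aE_a$ is positive on $\mathcal M$, tends to $\infty$ as $x\to0$, and tends to $0$ as $\omega(x)\to\infty$. Also,
$$\nabla E_a(x)\cdot F(x,u_a)>0\quad\text{whenever }E_a(x)=E(x). \tag{4}$$

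*Proof.* *1) Shells.* Take a closed ball $B_0\subset\mathcal D$ about $0$, and an open ball $B_1$ about $0$ whose points have safe motions in $B_0$. A safe motion from $x\in\mathcal D$ enters $B_1$. By continuous dependence, the same input carries a compact neighbourhood of $x$ into $B_1$ without meeting $\mathcal O$. Hence $\mathcal D$ is open. Tails of safe motions are safe motions, so the motions obtained from this neighbourhood lie in one compact subset of $\mathcal D$.

We can therefore choose an increasing sequence $(s_j)_{j\in\mathbb Z}$, with limits $0$ and $\infty$, such that every $x$ with $\omega(x)\le s_j$ has a safe motion on which $\omega<s_{j+1}$. For $j\ge0$ this uses finite covers, and for $j<0$ it uses Assumption II.1. Put
$$A_j=\{s_j\le\omega\le s_{j+1}\},\qquad \Omega_j=\{s_{j-1}<\omega<s_{j+2}\}.$$
For $x\in A_j$, stop such a motion when $\omega$ first equals $(s_{j-1}+s_j)/2$. Approximate its input in $L^1$ by uniformly bounded step functions. This gives a finite chain of constant-input arcs that starts at $x$, stays in $\Omega_j$, and ends in $\{s_{j-1}<\omega<s_j\}$.

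*2) One arc.* Let $\gamma:[0,T]\to\Omega_j$, $T>0$, be an arc with input $u$. Let $\Lambda$ be a Lipschitz constant of $F(\cdot,u)$ on a compact neighbourhood of the arc in $\Omega_j$. Fix a smooth nonincreasing $\zeta\ge0$ that is positive exactly on $(-\infty,1)$. Set
$$\phi(t,x)=e^t\zeta\big(e^{-2\Lambda t}\|x-\gamma(t)\|^2/r^2\big),\qquad b=\int_0^T\phi(t,\cdot)\,dt,\qquad R=\phi(T,\cdot).$$
For small $r>0$, the supports lie in that neighbourhood. There,
$$(x-\gamma)\cdot(F(x,u)-F(\gamma,u))\le\Lambda\|x-\gamma\|^2,$$
so $\partial_t\phi+\nabla\phi\cdot F(x,u)\ge\phi$. Integration in $t$ gives
$$\nabla b\cdot F(\cdot,u)\ge b-R. \tag{5}$$
Also $b(\gamma(0))>0$, and the support of $R$ shrinks to $\gamma(T)$ as $r\to0$.

*3) Ordering.* Choose the radii backwards along each chain. For the last arc, require $\operatorname{supp}R\subset A_{j-1}$. For every other arc, require that the function $b$ of the next arc is positive on $\operatorname{supp}R$.

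For each $j$, keep finitely many chains such that the sets $\{b>0\}$ of their first arcs cover $A_j$. The supports then form a locally finite family. Index all arcs by $a\in\mathbb Z$, listing the shells by decreasing $j$ and the arcs of each chain in their natural order. The compact set $\operatorname{supp}R_a$ is covered by the sets $\{b_{a'}>0\}$ with $a'>a$. Thus $R_a\le C_a\max_{a'>a}b_{a'}$ for some $C_a\ge1$.

*4) Weights.* Put $E_a=c_ab_a$, where $c_a>0$ and $c_{a+1}\ge2C_ac_a$. Then $c_aR_a\le E/2$, so (5) implies (4).

Starting from $c_0=1$, we may choose the weights arbitrarily large going upwards and arbitrarily small going downwards. Choose them so that $E\ge|j|$ on $A_j$ for all sufficiently negative $j$, and $E_a\le2^a$ for $a<0$. This gives the two limits of $E$. ∎

Put $W_0=-\ln E$. The next lemma replaces $W_0$ by a piecewise affine function in which any $m$ overlapping pieces can be decreased by a single input.

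**Lemma III.2.** Under Assumption II.1, there is a locally finite cover of $\mathcal M$ by closed balls $B\subset\mathcal M$ with the following data. Each ball carries an input $u_B$ and a function $\psi_B$ that is the maximum of $2n$ affine functions, called its *facets*. They satisfy:

- **(P1)** The function $W(x)=\min\{\psi_B(x):B\ni x\}$ obeys $W_0\le W\le W_0+1$, and $\psi_B>W$ on $\partial B$.
- **(P2)** $p\cdot F(x,u_B)<0$ for every $x\in B$ and every facet gradient $p$ of $B$.
- **(P3)** If $k\le m$ distinct facets have balls containing $x$, and $p_1,\dots,p_k$ are their gradients, then $g(x)^\top p_1,\dots,g(x)^\top p_k$ are linearly independent.
- **(P4)** The gradients of any $m+1$ distinct facets are affinely independent.

*Proof.* Renumber the $E_a$ by $a=1,2,\dots$, and put $\varphi_a=-\ln E_a$. By (4) and compactness, there is $\delta_a\in(0,1]$ such that $\nabla\varphi_a\cdot F(x,u_a)<0$ on the compact set
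$$K_a=\{\varphi_a\le W_0+2\delta_a\}.$$
The compact set $N_a=\{\varphi_a\le W_0+\delta_a\}$ lies in the interior of $K_a$. We proceed in stages. Stage $a$ adds finitely many balls inside $K_a$, all with $u_B=u_a$. The resulting family is therefore locally finite.

*1) The balls of stage $a$.* Fix $\epsilon>0$ such that $p\cdot F(x,u_a)<0$ whenever $x\in K_a$ and $\|p-\nabla\varphi_a(x)\|\le2\epsilon$. Let $v_1,\dots,v_{2n}$ be the signed coordinate vectors, and let $r>0$ be a mesh size.

For each $z\in r\mathbb Z^n$ within distance $\sqrt n\,r/2$ of $N_a$, take the ball $B$ with centre $z$ and radius $8nr$. Put
$$\psi_B(x)=\varphi_a(z)+\max_{j}\,p_j\cdot(x-z),\qquad \|p_j-\nabla\varphi_a(z)-\epsilon v_j\|\le\frac{\epsilon}{2\sqrt n}, \tag{6}$$
where the $p_j$ will be chosen in step 3. Let $h_a=\epsilon\sqrt n\,r$. Take $r$ so small that:

- each ball lies in $K_a$;
- $\|\nabla\varphi_a-\nabla\varphi_a(z)\|\le\epsilon/(4\sqrt n)$ on each ball;
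- $h_a\le\delta_{a'}$ for the finitely many $a'$ with $K_{a'}\cap K_a\ne\emptyset$.

Then (P2) holds for every choice in (6). Since $\max_jv_j\cdot y\ge\|y\|/\sqrt n$, we also have
$$\frac{\epsilon}{4\sqrt n}\|x-z\|\le\psi_B(x)-\varphi_a(x)\le2\epsilon\|x-z\|,\qquad x\in B. \tag{7}$$

*2) Property (P1).* By (7), $W\ge W_0$. Using a nearest lattice point gives $W\le\varphi_a+h_a$ on $N_a$. Given $x$, choose $a'$ with $\varphi_{a'}(x)=W_0(x)$. Then $x$ is covered, and $W(x)\le W_0(x)+h_{a'}\le W_0(x)+1$.

Now let $x\in\partial B$, where $B$ belongs to stage $a$. By (7), $\psi_B(x)\ge\varphi_a(x)+2h_a$. This exceeds $W(x)$ if $x\in N_a$. Otherwise, since $x\in K_a\cap K_{a'}$,
$$\psi_B(x)>W_0(x)+\delta_a\ge W_0(x)+h_{a'}\ge W(x).$$

*3) The slopes of stage $a$.* For a set $\tau$ of at most $m$ facets, let $J_\tau(x)$ be the $|\tau|$-dimensional volume spanned by the vectors $g(x)^\top p$, where $p$ runs over their gradients. Put $J_\emptyset=1$. By induction, the finitely many facets of earlier stages satisfy (P3). By compactness, for all small $\eta\in(0,1]$ they satisfy
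$$J_\tau\ge\eta^{|\tau|}\quad\text{on the intersection of the balls of }\tau. \tag{8}$$
We preserve (8) while adding the new facets one at a time.

A new ball meets at most $(32n+1)^n$ new balls. Hence there is a bound $q$, independent of $r$, on the number of sets $\tau$ whose balls all meet a given new ball. Let $\sigma>0$ be the least singular value of $g$ on $K_a$.

First fix $\eta$ so small that (8) holds for the old facets and that $q$ slabs of width $4\eta/\sigma$ cover at most half the volume of a ball of radius $\epsilon/(2\sqrt n)$. All slopes involved are bounded independently of $r$. By uniform continuity, we can then fix $r$ so small that every possible $J_\tau$ varies by at most $\eta^m$ on each new ball.

Consider the next slope $p$, belonging to a ball $B$. Let $\tau$ be any set of at most $m-1$ facets already chosen, possibly empty, whose balls have a common point $x_\tau$ in $B$. Choose a unit vector $w_\tau\in\mathbb R^m$ orthogonal to $g(x_\tau)^\top p'$ for all gradients $p'$ of $\tau$. Exclude the slab
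$$\{p:\ |p\cdot g(x_\tau)w_\tau|<2\eta\},$$
whose width is at most $4\eta/\sigma$. Also exclude the affine hull of every set of at most $m$ earlier gradients. These hulls are null sets because $m\le n$.

Some $p$ allowed by (6) remains, and choosing it preserves (P4). For each $\tau$ above, let $\tau'$ be $\tau$ together with the new facet. Then
$$J_{\tau'}(x_\tau)\ge2\eta J_\tau(x_\tau)\ge2\eta^{|\tau'|}.$$
Hence $J_{\tau'}\ge\eta^{|\tau'|}$ throughout $B$. This preserves (8) and proves (P3). ∎

Theorem III.1 removes all kinks of $W$ at which at most $m$ facets meet.

**Theorem III.1.** For system (1) under Assumption II.1, there are an NCLBF $V$ with $\mathcal D_V=\mathcal D$, a feedback $\kappa$ satisfying (3), and a relatively closed set $\Sigma\subset\mathcal M$ such that:

1. $V$ and $\kappa$ are smooth on $\mathcal M\setminus\Sigma$.
2. The part of $\Sigma$ in any compact subset of $\mathcal M$ is contained in finitely many affine subspaces of dimension $n-m$.

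*Proof.* *1) The set $\Sigma$.* By (P1), $W$ is locally a finite minimum of finite maxima of affine functions. It is therefore locally Lipschitz and has one-sided directional derivatives.

Let $P(x)$ be the set of gradients of the facets $\lambda$ whose ball contains $x$ and which satisfy $\lambda(x)=W(x)$. By local finiteness, $P(y)\subset P(x)$ for $y$ near $x$. Consequently
$$DW(x;v)\le\max_{p\in P(x)}p\cdot v.$$
The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Applied to $W-\lambda$, this gives $\nabla W(x)\in P(x)$ almost everywhere.

Let $\tau$ be a nonempty set of at most $m$ facets. On the intersection of their balls, (P3) gives a continuous least-norm solution $u_\tau(x)$ of the equations $p\cdot F(x,u)=-1$, one for each gradient $p$ of $\tau$. These intersections are compact and locally finite. Using also (P2), we can choose a continuous $\mu:\mathcal M\to(0,\infty)$ so small that $\ell(x,u)=\mu(x)(1+\|u\|^2)$ satisfies
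$$\ell(x,u_\tau(x))<1,\qquad p\cdot F(x,u_B)+\ell(x,u_B)<0. \tag{9}$$
The first inequality holds wherever $u_\tau$ is defined. The second holds for every $x\in B$ and every facet gradient $p$ of $B$. Define
$$\Phi(x,u)=\ell(x,u)+\max_{p\in P(x)}p\cdot F(x,u),\qquad \Sigma=\{x\in\mathcal M:\min_u\Phi(x,u)\ge0\}.$$
The function $\Phi$ is upper semicontinuous, and it is strictly convex and coercive in $u$. In particular, $\Sigma$ is relatively closed.

If $|P(x)|\le m$, then $x\notin\Sigma$ by (9). Hence at least $m+1$ facets agree at each point of $\Sigma$. By (P4), any $m+1$ facets agree exactly on an affine subspace of dimension $n-m$. This proves statement 2.

*2) The feedback.* Put $\kappa(0)=0$, and define $\kappa$ on $\mathcal M$ in three cases.

- On $\mathcal M\setminus\Sigma$, use the selection principle to choose a smooth $\kappa$ with $\Phi(x,\kappa(x))<0$.
- If $\min_u\Phi(x,u)=0$, let $\kappa(x)$ be the unique minimizer.
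- If $\min_u\Phi(x,u)>0$, let $\kappa(x)=u_B$ for the first ball $B\ni x$, in a fixed enumeration, with $\psi_B(x)=W(x)$.

The minimum and the minimizer are continuous on each of the countably many Borel sets where $P$ is constant. Thus $\kappa$ is Borel. In the first two cases, $\Phi\le0$ gives $\mu(x)(1+\|\kappa\|^2)\le C(1+\|\kappa\|)$ on compact sets. Hence $\kappa$ is locally bounded on all of $\mathcal M$, including near $\Sigma$.

In the third case, $x$ is interior to $B$ by (P1), so $W\le\psi_B$ near $x$, and (9) applies. Thus in all three cases
$$DW(x;F(x,\kappa(x)))\le-\ell(x,\kappa(x)). \tag{10}$$

*3) Smoothing.* On $\mathcal M\setminus\Sigma$, write $X(x)=F(x,\kappa(x))$, and choose a continuous $c(x)\in(0,1]$ with $\Phi(x,\kappa(x))\le-3c(x)$. Then $\nabla W\cdot X+\ell(x,\kappa)\le-3c$ almost everywhere.

Let $(\chi_i)_{i\ge1}$ be a locally finite smooth partition of unity on $\mathcal M\setminus\Sigma$ with compact supports. Let $W_i$ be a mollification of $W$ near $\operatorname{supp}\chi_i$. Take its radius less than $\frac12\min\{1,\operatorname{dist}(\operatorname{supp}\chi_i,\mathbb R^n\setminus\mathcal M)\}$, and so small that on $\operatorname{supp}\chi_i$,
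$$\nabla W_i\cdot X+\ell(x,\kappa)\le-2c,\qquad |W_i-W|\le\min\{1,\operatorname{dist}(x,\Sigma)^2\},$$
$$|W_i-W|\,\|\nabla\chi_i\|\,(1+\|X\|)\le2^{-i}c.$$
Define $\widetilde W=\sum_i\chi_iW_i$ off $\Sigma$, and $\widetilde W=W$ on $\Sigma$. This function is continuous on $\mathcal M$. Off $\Sigma$ it is smooth, with
$$\nabla\widetilde W=\sum_i\chi_i\nabla W_i+\sum_i(W_i-W)\nabla\chi_i.$$
Hence $\nabla\widetilde W\cdot X+\ell(x,\kappa)\le-c$. Moreover, $\nabla\widetilde W$ is bounded on $K\setminus\Sigma$ for every compact $K\subset\mathcal M$. By statement 2, almost every segment in $\mathcal M$ meets $\Sigma$ in finitely many points. Therefore $\widetilde W$ is locally Lipschitz on $\mathcal M$.

At points of $\Sigma$, the bound $|\widetilde W-W|\le\operatorname{dist}(\cdot,\Sigma)^2$ shows that $\widetilde W$ and $W$ have the same directional derivatives. Together with (10), this gives
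$$D\widetilde W(x;F(x,\kappa(x)))\le-\ell(x,\kappa(x))\qquad\text{for every }x\in\mathcal M. \tag{11}$$

*4) Normalization.* Since $|\widetilde W-W_0|\le2$, the function $\widetilde W$ tends to $-\infty$ at $0$ and to $+\infty$ as $\omega\to\infty$. Take a smooth $\theta$ that is $0$ on $(-\infty,0]$, is $1$ on $[2,\infty)$, and has $\theta'>0$ in between.

For $j\in\mathbb Z$, extend $\theta(\widetilde W-j)$ by $0$ at the origin and by $1$ outside $\mathcal D$. The extension is locally constant outside a compact subset of $\mathcal M$, so it has a global Lipschitz constant $L_j$. Choose $\epsilon_j>0$ with $\sum_j\epsilon_j=1$ and $\sum_j\epsilon_jL_j<\infty$, and put
$$V=\sum_j\epsilon_j\,\theta(\widetilde W-j).$$
Then $V$ is Lipschitz. On $\mathcal M$ it equals $\Theta(\widetilde W)$, where $\Theta:\mathbb R\to(0,1)$ is a smooth increasing diffeomorphism. Conditions 1 and 2 of Definition II.2 follow, and (11) gives (3) with $\rho=\Theta'(\widetilde W)\mu$. ∎

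### B. Properties of the NCLBF

The set $\Sigma$ has locally finite $\mathcal H^{n-m}$ measure in $\mathcal M$, and it is discrete when $m=n$. It may accumulate at $\partial\mathcal D$ or at the origin, and $\kappa$ may be unbounded there. Proposition III.1 removes both effects at the origin when a bounded smooth local design is available.

**Proposition III.1.** In the setting of Theorem III.1, let $L$ be smooth and positive definite near $0$. Suppose that a smooth map $\kappa_0$ satisfies $\nabla L\cdot F(x,\kappa_0(x))<0$ on a punctured neighbourhood of $0$. Then the construction can be made so that a smaller punctured neighbourhood misses $\Sigma$ and has $\kappa=\kappa_0$.

*Proof.* Take a small closed ball $B_0\subset\mathcal D$ about $0$, and $0<2c<\min_{\partial B_0}L$. Put $\mathcal N=\{x\in B_0:0<L<c\}$. Choose a smooth $\vartheta$ on $(0,\infty)$ with $\vartheta'<0$ on $(0,2c)$, $\vartheta=0$ on $[2c,\infty)$, and $\vartheta(L)>8E$ on $\mathcal N$. Let $E_*=\vartheta(L)$ on $B_0\setminus\{0\}$, and $E_*=0$ outside $B_0$.

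Add the functions $\chi_jE_*$ to the family of Lemma III.1. Here $\chi_j$ is a smooth cutoff with values in $[0,1]$, compactly supported in $\Omega_j$ and equal to $1$ on $A_j$. The new maximum is $\max(E,E_*)$. Where $\chi_jE_*$ attains it, we have $\chi_j=1$ and $\nabla\chi_j=0$, so (4) holds with the input $\kappa_0(x)$. The later proofs use only continuity of $u_a$ on $K_a$, so they apply to these inputs.

Since $e^2<8$, the sets $K_a$ of the old functions miss $\mathcal N$. By (9), $\Phi(x,\kappa_0(x))<0$ on $\mathcal N$. Thus $\mathcal N$ misses $\Sigma$. By convexity of $\Phi$ in $u$, the smooth selection in step 2 can be blended with $\kappa_0$ near the origin. ∎

### C. NCLBF-based control design

A discontinuous closed loop may have no solution from some initial states. The main theorem rules this out for the feedback constructed above.

**Theorem III.2.** Consider system (1) with unconstrained inputs, $\operatorname{rank}g\equiv m$, and a closed unsafe set $\mathcal O\not\ni0$. Safe stabilization on some open neighbourhood of the origin is possible if and only if Assumption II.1 holds. In that case the feedback constructed for Theorem III.1 safely stabilizes (1) on the largest possible set $\mathcal D$. It is smooth outside $\Sigma\cup\{0\}$, a set of dimension at most $n-m$.

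*Proof.* Necessity and maximality were shown after Definition II.1. By Lemma II.1, it remains to find a local solution from each $x_0\in\mathcal M$.

*1) A convexified system.* Let $G(x)$ be the convex hull of all limits of
$$\big(F(x_i,\kappa(x_i)),\,-\ell(x_i,\kappa(x_i))\big),\qquad x_i\to x,$$
constant sequences included. Since $\kappa$ is locally bounded, $G$ is upper semicontinuous with nonempty compact convex values. Off $\Sigma$, it is a singleton. Since $F$ is affine and $\ell$ is convex in $u$, every element of $G(x)$ has the form
$$(F(x,u),s)\quad\text{with}\quad s\le-\ell(x,u). \tag{12}$$

*2) A decreasing trajectory.* We use two standard facts about an upper semicontinuous differential inclusion with nonempty compact convex values [21, Theorems 4.2.1 and 1.4.1].

- If its right-hand side meets the contingent cone of a locally compact set at every point of that set, then a local solution remaining in the set starts at each of its points.
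- A uniform limit of equi-Lipschitz solutions lying in a compact subset of its domain is a solution.

By (11), the first fact applies to $(\dot x,\dot y)\in G(x)$ and the epigraph $\{y\ge\widetilde W(x)\}$. Fix a closed ball about $x_0$ in $\mathcal M$. Take $T>0$ so small that no solution from $x_0$ can reach its boundary by time $T$.

Divide $[0,T]$ into $\nu$ equal intervals. On each one, follow a solution in the epigraph that starts on the graph above the current state. Shift the pieces of $y$ by constants to make $y$ continuous. Then $\widetilde W(x)-y$ is nonincreasing along the division points.

Let $\nu\to\infty$. The Arzelà–Ascoli theorem and the second fact give a Lipschitz solution $(x,y)$ for which $\widetilde W(x(t))-y(t)$ is nonincreasing. By (12), for almost every $t$ there is an input $u$ with
$$\dot x=F(x,u),\qquad \frac{d}{dt}\widetilde W(x(t))\le-\ell(x,u). \tag{13}$$

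*3) This trajectory solves the closed loop.* At almost every time with $x(t)\notin\Sigma$, we have $\dot x=F(x,\kappa(x))$, because $G(x)$ is a singleton.

For each of the countably many facets $\lambda$, the Lipschitz function $\widetilde W(x(t))-\lambda(x(t))$ has derivative zero at almost all of its zeros. Recall that $\widetilde W=W$ on $\Sigma$. Thus, at almost every time with $x(t)\in\Sigma$,
$$p\cdot\dot x=\frac{d}{dt}\widetilde W(x(t))\qquad\text{for all }p\in P(x(t)).$$
By (13), $\Phi(x,u)\le0$. But $\Phi(x,\cdot)\ge0$ on $\Sigma$. Hence its minimum is zero and $u$ is its unique minimizer, which is $\kappa(x)$ by definition. So $\dot x=F(x,\kappa(x))$ almost everywhere on $[0,T]$. ∎

## IV. Optimality of the dimension bound

The dimension $n-m$ is already needed for a stable linear system with one unsafe ball. Write $x=(y,z)\in\mathbb R^{n-m}\times\mathbb R^m$, where $y$ is absent if $m=n$. Consider
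$$\dot y=-y,\qquad \dot z=-z+u,\qquad \mathcal O=\{\|x-x_c\|\le1\},\quad x_c=(2,0,\dots,0). \tag{14}$$

**Theorem IV.1.** Let $1\le m\le n$ and $n\ge2$. System (14) satisfies Assumption II.1, and $\mathcal D=\mathbb R^n\setminus\mathcal O$. Moreover, $\mathcal H^{n-m}(\Delta)>0$ in each of the following cases:

1. $\Delta$ is the set of discontinuities in $\mathcal M$ of a feedback that safely stabilizes (14) on $\mathcal D$.
2. $\Delta$ is relatively closed in $\mathcal M$, and some NCLBF with domain $\mathcal D$ is $C^1$ on $\mathcal M\setminus\Delta$.

*Proof.* The input $u=0$ gives Assumption II.1. If $m=n$, every smooth path is a trajectory, and $\mathbb R^n\setminus\mathcal O$ is connected. If $m<n$, first move $z$ radially outwards to $\|z\|\ge2$, so quickly that the state stays safe. Hold $z$ there until $\|y\|<1$, and then apply $u=0$. This identifies $\mathcal D$.

Suppose that $\mathcal H^{n-m}(\Delta)=0$. In case 2, choose a continuous function on $\mathcal M$ that strictly bounds the norm of the feedback in (3). The selection principle gives a new feedback below this bound that is continuous on $\mathcal M\setminus\Delta$ and satisfies $\nabla V\cdot F<-\rho/2$ there. Set it to zero on $\Delta$. In either case, call the feedback $\kappa$.

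*1) The case $m<n$.* The projection of $\Delta$ to the $y$-space is a null set. By polar coordinates, some ray from $0$ meets the projection of $\mathcal O$ and meets the projection of $\Delta$ in a set of zero length. Let $y_*$ be the farthest point of this ray with $(y_*,0)\in\mathcal O$.

Let $C\ge1$ bound $\|\kappa(y,z)-z\|$ on the compact set
$$\{e^sy_*:0\le s\le1\}\times\{1\le\|z\|\le2\}\subset\mathcal M.$$
Fix $0<T<1/C$. Put $y(t)=e^{T-t}y_*$ and $Z=\{y(0)\}\times\{\|z\|\le2\}\subset\mathcal M$.

All closed-loop solutions from $Z$ stay in one compact set $K\subset\mathcal D$. In case 1, this follows from (2). In case 2, these solutions avoid $\Delta$ at almost all times, so $V$ does not increase along them.

Take a continuous cutoff $\chi$ with values in $[0,1]$, compactly supported in $\mathcal D$ and equal to $1$ near $K$. Consider
$$\dot z=\chi(y(t),z)\,\big(\kappa(y(t),z)-z\big),\qquad 0\le t\le T,$$
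with right-hand side zero outside $\mathcal D$. This right-hand side is bounded, measurable in $t$, and continuous in $z$ for almost every $t$. Carathéodory's existence theorem, applied backwards in time, gives a solution with $z(T)=0$.

Since $CT<1$, this solution cannot cross the shell $1\le\|z\|\le2$. Thus $(y(t),z(t))$ starts in $Z$ and ends in $\mathcal O$. It is a closed-loop solution while $\chi=1$, so it leaves $K$ as a closed-loop solution. This is a contradiction.

*2) The case $m=n$.* This is the classical obstruction, cf. [7]. Here $\Delta=\emptyset$, so $\kappa$ is continuous on $\mathcal M$. It safely stabilizes the system, in case 2 by Peano's theorem and Lemma II.1.

Let $S$ be the sphere of radius $3/2$ about $x_c$. By (2), there are $\epsilon,T>0$ and a compact $K\subset\mathcal D$ such that solutions from $S$ stay in $K$, reach $\{\|x\|\le\epsilon\}$ by time $T$, and afterwards stay in $\{\|x\|\le1/4\}$.

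Multiply the closed-loop field by a continuous nonnegative cutoff that is compactly supported in $\mathcal M$ and equals $1$ near $K\cap\{\|x\|\ge\epsilon\}$. This changes the time parameter of these solutions only after they reach $\{\|x\|\le\epsilon\}$. By the Arzelà–Ascoli theorem, the flow of a sufficiently close smooth field carries $S$ into $\{\|x\|<1/2\}$ at time $T$ without meeting $x_c$. Hence $S$ is contractible in $\mathbb R^n\setminus\{x_c\}$, which is impossible. ∎

## V. Illustrative examples

### A. A linear system with one unsafe disc

Take the first example of [9], with the disc closed. Thus $\dot x=-x+u$ in $\mathbb R^2$, and $\mathcal O=\{h\le0\}$ with $h(x)=\|x-(2,2)\|^2-2$. Here $n-m=0$, and a feedback with a single discontinuity can be written down.

Following the navigation function approach [23], put $\Psi=\|x\|^4/h$. Its sublevel sets in $\mathcal D=\{h>0\}$ are compact. A nonzero critical point has the form $(s,s)$ with $s^2-6s+6=0$, so the only one in $\mathcal D$ is $x^*=(3+\sqrt3,3+\sqrt3)$. The Hessian there is positive along the diagonal and negative across it. Define
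$$\kappa(x)=x-\|x\|\frac{\nabla\Psi(x)}{\|\nabla\Psi(x)\|}\quad(x\ne0,x^*),\qquad \kappa(0)=\kappa(x^*)=0.$$

Solutions follow the descending gradient lines of $\Psi$ at speed $\|x\|$. Those on the stable separatrices reach $x^*$ in finite time. They cannot rest there, because $F(x^*,0)\ne0$, and they continue along an unstable separatrix. Every solution therefore avoids $\mathcal O$ and tends to $0$. The controller of [9] switches on a whole circle, whereas this feedback is discontinuous only at $x^*$.

### B. A nonholonomic system with arbitrary unsafe sets

Consider the unicycle
$$\dot x_1=u_1\cos x_3,\qquad \dot x_2=u_1\sin x_3,\qquad \dot x_3=u_2$$
on $\mathbb R^3$, with any closed $\mathcal O\not\ni0$. The two input fields and their bracket span $\mathbb R^3$. By the Chow–Rashevskii theorem, any two points of a connected open set can be joined by a trajectory within that set.

Hence Assumption II.1 holds, and $\mathcal D$ is the component of $\mathbb R^3\setminus\mathcal O$ containing the origin. Theorem III.2 gives a safely stabilizing feedback on this whole component. Away from the origin, its singularities lie locally on finitely many straight lines.

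## VI. Conclusions

For locally asymptotically controllable systems with $m$ independent unconstrained inputs, safe stabilization on the largest possible domain needs nonsmoothness only on a set of dimension $n-m$. This holds for both the certificate and a memoryless feedback, and the dimension is optimal in the worst case.

The general construction starts from open-loop safe motions and is not a closed-form design. Its guarantee concerns Carathéodory solutions. We make no claim about Filippov solutions, sampling or measurement noise. The optimal dimension under input bounds is not determined here.
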